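\documentclass[A4, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
On the degree of stability achievable by periodic\\ negative imaginary state feedback
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask whether the zeros of a controllable SISO plant still limit the degree of stability in negative imaginary (NI) state feedback when the controller may vary periodically in time. If some constant gain makes the closed loop strongly strictly NI, we show that a periodic controller with one state achieves any prescribed degree of stability, while keeping both this property and the DC gain. We then consider periodic gains with no controller state, for minimum phase plants of relative degree one. Here the answer depends on the number of zeros shared by the control and disturbance channels. If none is shared, which is the generic case, the best degree of stability tends to that of the slowest zero as the DC gain tends to zero. If at least two are shared, arbitrarily large degrees of stability are achievable at every positive DC gain.
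\end{abstract}

\section{Introduction}

Negative imaginary (NI) systems theory is used to design vibration controllers that tolerate unmodelled flexible modes \cite{LP08,PL10}. With collocated force inputs and position outputs, these modes form an NI uncertainty $\Delta(s)$. If the nominal closed loop is strictly proper and strictly negative imaginary (SNI) with DC gain $c$, then it remains stable in feedback with any strictly proper NI uncertainty satisfying $c\Delta(0)<1$. The designer therefore wants the SNI property, a small DC gain, and a large degree of stability for the nominal modes.

The papers \cite{MKPL15,DPL20} obtain a degree of stability $\epsilon$ by solving an NI state feedback problem for the shifted plant matrix $A+\epsilon I$. Dannatt and Petersen \cite{DP23} determined how far this shift can be taken for SISO plants with distinct zeros, at most one of which is unstable. Their guaranteed range is $0<\epsilon<\gamma$, where $-\gamma$ is the real part of the slowest stable zero from the control input to the disturbance output. The same restriction led them in \cite{DP23b} to add a PID compensator that places the zeros of an augmented plant. When the control and the disturbance enter through the same channel, the zeros also decide whether NI state feedback is possible at all \cite{SPV21}. All of these papers use time-invariant controllers.

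In other problems, periodic controllers are known to overcome limitations caused by zeros \cite{KPT85,LMR87,Kab87}. Those constructions do not impose an NI constraint. An analysis theory for time-varying NI systems is given in \cite{KBL21}. However, we know of no work that asks whether time variation can improve the degree of stability of a time-invariant plant under the NI constraint.

In this paper, we address this question for controllable SISO plants and prove three results.
\begin{itemize}
\item Suppose some constant gain makes the closed loop strongly strictly NI, as the designs of \cite{DPL20,DP23} do. Then adding one periodically modulated controller state gives any degree of stability, with the same strictness property and the same DC gain (Theorem~\ref{thm:one}). The zeros play no further role.
\item Suppose the plant is minimum phase and of relative degree one, and that no zero is shared by the control and disturbance channels or the plant has order two. Then, in the limit of small DC gain, no periodic gain $u=K(t)x$ improves on $\gamma$, whatever its size or period (Theorem~\ref{thm:barrier}). Thus the bound of \cite{DP23} is, in this limit, not specific to one design method.
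\item If such a plant instead has two or more shared zeros, then periodic gains give arbitrarily large degrees of stability at every positive DC gain (Theorem~\ref{thm:free}). This covers all minimum phase plants of relative degree one and order at least three in which the control and the disturbance are collocated.
\end{itemize}
As in \cite{DP23}, the degree of stability is the asymptotic decay rate of the nominal closed loop. The positive results use local controllability on the space of state directions, a standard idea for bilinear systems \cite{CK00}. The main new steps are Lemma~\ref{lem:transfer}, which moves a slow eigenvector onto a fast one without losing the NI property, and Lemma~\ref{lem:cone}, which shows when a slow motion must survive.

\section{Preliminary Definitions}

In this section, we define the NI properties of the system
\begin{equation}\label{eq:sys}
\dot x=F(t)x+Bw,\qquad z=Cx.
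\end{equation}
Here $w$ and $z$ are scalars, $B$ and $C\neq0$ are constant, and $F$ is piecewise continuous and $T$-periodic. A \emph{free motion} is a solution with $w=0$. A \emph{storage matrix} is a continuous, piecewise $C^1$ function $H(t)=H(t)^T>0$. We write $|x|_H^2=x^THx$ and $V=\frac12|x|_H^2$. Relations involving derivatives may fail at finitely many times in each period.

\begin{definition}
The \emph{degree of stability} of (\ref{eq:sys}) is $-T^{-1}\log\varrho$, where $\varrho$ is the spectral radius of the transition matrix over one period.
\end{definition}

\begin{definition}
The system (\ref{eq:sys}) is \emph{NI} if, for some $T$-periodic storage matrix, $\dot V\le w\dot z$ for all $x$ and $w$.
\end{definition}

\begin{definition}
The system (\ref{eq:sys}) is \emph{strongly strictly NI} (SSNI) if there are a $T$-periodic storage matrix $H$, a constant vector $\Xi$ and a number $\delta>0$ such that
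\begin{equation}\label{eq:ssni}
H\Xi=C^T,\quad F\Xi=-B,\quad \dot H+HF+F^TH\le-\delta I.
\end{equation}
\end{definition}

The supply rate $w\dot z$ is the one used in \cite{KBL21}. For constant $F$, we may average $H$ over a period. Then (\ref{eq:ssni}) is the SSNI condition of \cite{LSPP11}, which implies the SNI property.

\begin{lemma}\label{lem:basic}
(a) If (\ref{eq:sys}) is NI, then $\Xi(t)=H(t)^{-1}C^T$ is a solution for $w\equiv1$. Also, $c=C\Xi(t)$ is a positive constant, and $z^2\le c|x|_H^2$.

(b) If (\ref{eq:sys}) is SSNI, then $\dot V\le w\dot z-\frac\delta2|x-\Xi w|^2$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:diss}
w\dot z-\dot V=(C^Tw-Hx)^T(Fx+Bw)-\tfrac12x^T\dot Hx.
\end{equation}
At $(x,w)=(\Xi,1)$ this equals $\dot c/2$. In case (a), $c$ is therefore nondecreasing and periodic, hence constant. So $x=\Xi$ minimizes (\ref{eq:diss}) for $w=1$. The gradient vanishes there, which gives $F\Xi+B=-H^{-1}\dot H\Xi=\dot\Xi$. The bound on $z=\Xi^THx$ is the Cauchy--Schwarz inequality. In case (b), $\dot H\Xi=0$, so (\ref{eq:diss}) equals $-\frac12e^T(\dot H+HF+F^TH)e$ with $e=x-\Xi w$.
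\end{proof}

We call $c$ the \emph{DC gain}. For an asymptotically stable system, it is the limit of the unit step response. The next lemma shows that it keeps its usual role. The proof uses the Lyapunov function of \cite{GMP17}.

\begin{lemma}\label{lem:robust}
Let (\ref{eq:sys}) be SSNI with DC gain $c$. Let $\Delta(s)$ be a minimally realized, strictly proper NI transfer function with no pole at the origin and $c\Delta(0)<1$. Then the interconnection $w=\Delta z$ is exponentially stable.
\end{lemma}

\begin{proof}
By the NI lemma \cite{XPL10}, there is a positive definite quadratic form $V_\Delta$ in the state $x_\Delta$ with $\dot V_\Delta\le z\dot w$ and $w^2\le2\Delta(0)V_\Delta$. Then $|zw|\le\sqrt{c\Delta(0)}\,(V+V_\Delta)$. Hence $U=V+V_\Delta-zw$ is positive definite, and $\dot U\le-\frac\delta2|x-\Xi w|^2$.

Suppose $U(T)=U(0)$. Then $x=\Xi w$ and $\dot x=0$ on $[0,T]$, so $w$ and $z=cw$ are constant. Observability gives $\dot x_\Delta=0$, so $w=\Delta(0)cw$. Thus $w=0$ and both states vanish. The transition matrix over one period is therefore a strict contraction for $U$.
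\end{proof}

\begin{remark}\label{rem:shift}
The closed loops designed in \cite{DPL20,DP23} are SSNI. For these, $F$ is constant and Hurwitz, $CB>0$, and $G(s-\epsilon)$ is NI for some $\epsilon>0$, where $G(s)=C(sI-F)^{-1}B$. Hence $\operatorname{Im}G(s)\le0$ for $\operatorname{Re}s>-\epsilon$, $\operatorname{Im}s>0$; see \cite{FN13}. Since $G$ is not constant, this inequality is strict and $G'(0)<0$. Put $\Xi=-F^{-1}B$. The function
\[
C(sI-F)^{-1}\Xi=(G(0)-G(s))/s
\]
then has positive real part on the imaginary axis, asymptotic to $CB/\omega^2$. So it is strictly positive real. The Meyer--Kalman--Yakubovich lemma \cite{IS96}, which does not require minimality, gives $H>0$ with $H\Xi=C^T$ and $HF+F^TH<0$.
\end{remark}

\section{Periodic Negative Imaginary State Feedback}

In this section, we state the control problem, develop tools for building periodic gains, and treat controllers with one state.

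\subsection{Problem Formulation}

We consider the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x,
\end{equation}
where $x\in\mathbb R^n$, $n\ge2$, and $w,u,z$ are scalars. We make the following standing assumptions, which are also used in \cite{DP23}.

\begin{assumption}\label{A1}
$C_1B_2\neq0$ and $C_1B_1>0$.
\end{assumption}
\begin{assumption}\label{A2}
The pair $(A,B_2)$ is controllable.
\end{assumption}

We scale $u$ and $w$ so that $C_1B_2=C_1B_1=1$. This multiplies all DC gains by a fixed positive number. A \emph{periodic gain} is a law $u=K(t)x$ with $K$ periodic and piecewise continuous. It gives the closed loop (\ref{eq:sys}) with $F=A+B_2K$, $B=B_1$ and $C=C_1$.

\subsection{Preliminary Results}

This subsection uses only Assumption~\ref{A2}, and allows $u$ to be a vector. Fix $\Xi$. A gain and a storage matrix $(K,H)$ on a compact time interval form an \emph{admissible segment} if they satisfy (\ref{eq:ssni}) for some $\delta>0$. Along an admissible segment, $|x|_H$ is nonincreasing for every free motion.

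\begin{lemma}\label{lem:join}
Let $(K,H)$ be an admissible segment starting at $t=0$. Suppose $H_-\ge H(0)$ and $H_-\Xi=C_1^T$. Then $H$ can be changed on an arbitrarily short initial interval so that it starts at $H_-$ and the segment remains admissible, with the same $K$.
\end{lemma}

\begin{proof}
Put $J=H_--H(0)$, so that $J\ge0$ and $J\Xi=0$. Replace $H$ by $H+\lambda J$ on $[0,\nu]$, where $\lambda=1-t/\nu$. Expanding $(I-\nu\lambda F)^TJ(I-\nu\lambda F)\ge0$ gives
\[
\dot\lambda J+\lambda(JF+F^TJ)\le\nu F^TJF.
\]
For small $\nu$, the right side is at most $\delta I/2$.
\end{proof}

Thus, two segments can be joined whenever the storage matrix does not increase at the junction.

Now fix a constant admissible pair $(K_0,H_0)$ and put $F_0=A+B_2K_0$. A \emph{cycle} is an admissible segment with $H=H_0$ at both ends. Cycles can be concatenated. Repeating one cycle periodically gives an SSNI closed loop with DC gain $C_1\Xi$. The next lemma shows that it is enough to damp one initial state at a time.

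\begin{lemma}\label{lem:each}
Let $0<\vartheta<n^{-1/2}$. Suppose that for each $x$ there is a cycle of length at most $\tau$ whose transition matrix $\Phi$ satisfies $|\Phi x|_{H_0}\le\vartheta|x|_{H_0}$. Then some concatenation of $n$ of these cycles, repeated periodically, has degree of stability at least $-\log(\sqrt n\,\vartheta)/(n\tau)$.
\end{lemma}

\begin{proof}
Take an $H_0$-orthonormal basis $e_1,\dots,e_n$. Choose the $j$th cycle for the vector $\Phi_{j-1}\cdots\Phi_1e_j$. Every $\Phi_i$ is a contraction, so $|\Phi_n\cdots\Phi_1e_j|_{H_0}\le\vartheta$ for all $j$. The product therefore has norm at most $\sqrt n\,\vartheta$.
\end{proof}

We call an eigenvalue \emph{dominant} if it is real, simple and strictly to the right of all the other eigenvalues.

\begin{lemma}\label{lem:steer}
Let $L$ be a row vector such that $L\Xi=0$ and $(F_0,L)$ is observable, and let $f_0>0$. The following can be done by cycles with $H\equiv H_0$, $K=K_0+f(t)L$ and $|f|\le f_0$.

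(a) For each $x\neq0$ there are neighbourhoods $\mathcal U_x$ of $x$ and $\mathcal U_x'$ of $e^{F_0}x$ such that any point of $\mathcal U_x$ can be taken to any point of $\mathcal U_x'$ in unit time.

(b) If $F_0$ has a dominant eigenvalue with eigenvector $p$, then there is a $\tau$ such that any $x\neq0$ can be taken to a nonzero multiple of $p$ in time $\tau$.
\end{lemma}

\begin{proof}
(a) By observability, $Le^{F_0t}x$ is bounded away from zero on some subinterval $\mathcal I$ of $[0,1]$. By controllability, the system $\dot x=F_0x+B_2u'$ can be steered from $x'$ to $y'$ in unit time by an input supported on $\mathcal I$ and bounded by a constant times $|y'-e^{F_0}x'|$. Suppose $(x',y')$ is close to $(x,e^{F_0}x)$. Then $u'$ is small and the trajectory $x(t)$ is uniformly close to $e^{F_0t}x$. Put $f=u'/(Lx(t))$ on $\mathcal I$ and $f=0$ elsewhere. This $f$ is small and produces the same trajectory. The equalities in (\ref{eq:ssni}) persist because $L\Xi=0$, and the inequality persists because it is strict.

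(b) Given $x\ne0$, choose $y\in\mathcal U_x'$ with nonzero spectral projection onto $p$. For some $t$, a multiple of $e^{F_0t}y$ lies in $\mathcal U_p$. From there, (a) leads to $e^{F_0}p$, which is a multiple of $p$. This treats every point of $\mathcal U_x$ in time $t+2$. Finitely many of the sets $\mathcal U_x$ cover the unit sphere. We equalize the lengths by appending the constant pair.
\end{proof}

\begin{remark}\label{rem:L}
If $u$ is a scalar, controllability implies that $F_0$ has only finitely many complex eigenlines. If also $\Xi$ is not an eigenvector of $F_0$, then a generic $L$ with $L\Xi=0$ annihilates none of them. Such an $L$ satisfies the hypothesis of Lemma~\ref{lem:steer}.
\end{remark}

\subsection{Feedback with One Controller State}

We now add to a constant gain a washout filter with a modulated corner frequency $a(t)$:
\begin{equation}\label{eq:washout}
\zeta=h^Tx-x_c,\quad \dot x_c=a(t)\zeta,\quad u=K_0x+f(t)\zeta.
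\end{equation}
Here $x_c$ is a scalar.

\begin{theorem}\label{thm:one}
Consider the controllable plant (\ref{eq:plant}). Suppose a constant gain $K_0$ makes the closed loop SSNI with DC gain $c$, and let $f_0>0$. Then there are a vector $h$ and a period $T$ with the following property. For every $\epsilon>0$ there are $T$-periodic, piecewise continuous functions $a>0$ and $f$, with $|f|\le f_0$, such that the closed loop formed with (\ref{eq:washout}) is SSNI, has DC gain $c$, and has degree of stability at least $\epsilon$. The storage matrix is constant and independent of $\epsilon$, and $\sup a\le T\epsilon+O(1)$.
\end{theorem}

{\em Proof of Theorem \ref{thm:one}:}
Let $H_0$ and $\Xi$ be constant and satisfy (\ref{eq:ssni}) for $F_0=A+B_2K_0$. Regard $(x,x_c)$ as the state of a controllable plant with the two controls $u$ and $\dot x_c$. For this plant, use the vector $(\Xi,h^T\Xi)$ and the storage function
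\[
\hat V=\tfrac12x^TH_0x+\tfrac12\zeta^2.
\]
The equalities in (\ref{eq:ssni}) hold because $\zeta$ vanishes at $(\Xi,h^T\Xi)$. When $f=0$ and $a$ is constant, free motions satisfy
\[
\dot{\hat V}=x^TH_0F_0x+\zeta h^TF_0x-a\zeta^2.
\]
Fix $a_0>0$ smaller than the degree of stability of $F_0$. Since $F_0$ has finitely many eigenlines, we can choose $h$ so that $(F_0,h^T)$ is observable. Scale $h$ down so that $\dot{\hat V}$ is negative definite for $a=a_0$, and hence for every $a\ge a_0$.

For $a=a_0$, the eigenvalue $-a_0$ is dominant, with eigenvector $p=(0,1)$. The output $\zeta$ is observable. Indeed, $\zeta\equiv0$ gives $h^TF_0x\equiv0$, so $x=0$ and $x_c=0$. We apply Lemma~\ref{lem:steer}(b) to this output, with the bound $\min(f_0,a_0/2)$. It takes any state to a multiple of $p$ in a fixed time $\tau$, using a law of the form (\ref{eq:washout}).

Next, apply $f=0$ and $a=a_1\ge a_0$ for unit time. This is a cycle, and it multiplies $p$ by $e^{-a_1}$. Put $T=(n+1)(\tau+1)$ and
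\[
a_1=\max\{a_0,\;T\epsilon+\tfrac12\log(n+1)\}.
\]
Lemma~\ref{lem:each}, in dimension $n+1$, completes the proof.
\hfill$\blacksquare$

\section{The Degree of Stability Achievable by Periodic Gains}

This section contains our results for controllers with no state. The first subsection introduces the shared zeros and proves two lemmas. The second states and proves the main results.

\subsection{Preliminary Results}

As in \cite{DP23}, let $Q=I-B_2C_1$ and $A_q=QA$. Put $W=QB_1=B_1-B_2$. Up to sign, this is the vector used in \cite{DP23} to decide when the synthesis equations degenerate. We have
\[
\dot x=A_qx+B_2\dot z+Ww.
\]
The range of $A_q$ and the vector $W$ lie in $\ker C_1$. Let $A_0$ be the restriction of $A_q$ to $\ker C_1$. Its eigenvalues are the invariant zeros from $u$ to $z$. Throughout this section, we make the following assumption.

\begin{assumption}\label{A3}
The plant is minimum phase; i.e., $A_0$ is Hurwitz. We write $\gamma$ for the degree of stability of $A_0$.
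\end{assumption}

Then $\mathbb R^n=\ker C_1\oplus\ker A_q$. Let $\xi$ and $\beta$ be the components of $x$ and $B_2$ in $\ker C_1$. With the new control $v=u+C_1Ax$, the plant becomes
\begin{equation}\label{eq:normal}
\dot\xi=A_0\xi+\beta\dot z+Ww,\qquad \dot z=v+w.
\end{equation}
The pair $(A_0,\beta)$ is controllable. We put $g=-A_0^{-1}W$.

\begin{definition}
The \emph{shared zeros} are the uncontrollable eigenvalues of $(A_0,W)$. Their number, with multiplicity, is
\[
d=n-1-\operatorname{rank}\,[\,W\;\;A_qW\;\cdots\;A_q^{n-2}W\,].
\]
\end{definition}

These are the invariant zeros from the pair of inputs $(w,u)$ to $z$. Generic plants have $d=0$. Collocated plants, for which $B_1$ is parallel to $B_2$, have $W=0$ and $d=n-1$.

The Kalman decomposition of $(A_0,W)$ gives $\xi=(\xi_1,\xi_2)$ with $\xi_2\in\mathbb R^d$. In these coordinates, $A_0$ is block upper triangular with diagonal blocks $A_1$ and $A_2$, and $g=(g_1,0)$. The state $\bar x=(\xi_2,z)$ obeys the controllable \emph{reduced plant}
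\begin{equation}\label{eq:reduced}
\dot\xi_2=A_2\xi_2+\beta_2\dot z,\qquad \dot z=v+w.
\end{equation}
For this plant, we use a time-varying form of the gains and storage functions of \cite{SPV21}:
\begin{align}
v&=-z/c-(P(t)\beta_2+\theta(t))^T\xi_2,\label{eq:law}\\
V&=\tfrac12\xi_2^TP(t)\xi_2+z^2/(2c),\qquad P(t)>0.\nonumber
\end{align}
The equalities in (\ref{eq:ssni}) hold with $\Xi=(0,c)$. Let $S=-(\dot P+PA_2+A_2^TP)$. Free motions satisfy
\[
\dot V=-\tfrac12\xi_2^TS\xi_2-v^2-v\theta^T\xi_2.
\]
Hence $(P,\theta)$ defines an admissible segment if, uniformly in $t$,
\begin{equation}\label{eq:adm}
2S>\theta\theta^T.
\end{equation}
This condition limits the growth of $P$, but allows $P$ to fall arbitrarily fast. In the next lemma, we first raise $P$ without affecting one chosen trajectory. We then lower $P$ quickly, which permits a large $\theta$.

\begin{lemma}\label{lem:transfer}
Let $d\ge2$ and $c>0$. The reduced plant has a constant admissible pair $(K_0,H_0)$ whose closed loop has a dominant eigenvalue $-\sigma\in(-\gamma,0)$, with eigenvector $\bar p$. Moreover, for arbitrarily large $\Lambda$ there exist:

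(i) a constant admissible pair $(K_1,H_1)$ whose closed loop has the eigenvalue $-\Lambda$, with eigenvector $\bar y$;

(ii) an admissible segment $\mathcal S_1$ from $H_0$ to $H_1$ that takes $\bar p$ to $\bar y$;

(iii) an admissible segment $\mathcal S_2$ from $H_1$ to $H_0$ that takes $\bar y$ to a nonzero multiple of $\bar p$.
\end{lemma}

\begin{proof}
Put $(A_2,\beta_2)$ in companion form, with $\beta_2=(0,\dots,0,1)^T$. Let $b(s)=\det(sI-A_2)$ and $\pi(s)=(1,s,\dots,s^{d-1})^T$. Then
\begin{equation}\label{eq:comp}
(sI-A_2)\pi(s)=b(s)\beta_2.
\end{equation}
Since $b(0)\ne0$, the trajectories of (\ref{eq:reduced}) are parametrized by a scalar function $\phi$ through
\begin{equation}\label{eq:flat}
\xi_2=(\dot\phi,\dots,\phi^{(d)})^T,\qquad z=b(\tfrac{\mathrm d}{\mathrm dt})\phi.
\end{equation}

{\em Step 1: the constant pairs.}
Let $P_*$ solve $P_*A_2+A_2^TP_*=-I$. The choice $P=\rho P_*$, $\theta=0$ is admissible for every $\rho>0$. Its characteristic polynomial is
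\[
(s+1/c)b(s)+\rho\,s\,m(s),\qquad m(s)=\beta_2^TP_*\pi(s).
\]
The polynomial $m$ has degree $d-1$ and a positive leading coefficient. If $m(s)=0$, then (\ref{eq:comp}) gives $2\operatorname{Re}(s)\,\pi^*P_*\pi=-|\pi|^2$, so $m$ is Hurwitz. As $\rho\to\infty$, one eigenvalue tends to $0$, one tends to $-\infty$, and the others tend to the roots of $m$. The first two are real and simple for large $\rho$.

Fix $\rho_0$ so large that the first is dominant and equals $-\sigma$, where $0<\sigma<\gamma$ and $2\sigma\|P_*\|<1$. Choose $\rho_1\ge\rho_0$ so that the second equals $-\Lambda$, with $\Lambda$ as large as desired. The matrices $P_i=\rho_iP_*$ define the pairs $(K_i,H_i)$. The two eigensolutions correspond to $\phi=e^{-\sigma t}$ and $\phi=e^{-\Lambda t}$.

{\em Step 2: a direction in which $P$ can be raised.}
Let $y=\pi(-\sigma)/|\pi(-\sigma)|$. We claim that there is a matrix $P_\perp>0$ such that
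\begin{equation}\label{eq:perp}
P_\perp A_2+A_2^TP_\perp<0,\qquad \beta_2^TP_\perp y=0.
\end{equation}
By (\ref{eq:comp}), $(\sigma I+A_2)y$ is a nonzero multiple of $\beta_2$. Since $d\ge2$, $y$ is not parallel to $\beta_2$. So $y$ is not an eigenvector of $A_2$. For $0\le\nu\le1$, define $X_\nu$ by
\[
X_\nu A_2+A_2^TX_\nu=-(I-(1-\nu)yy^T).
\]
Then
\[
y^TX_\nu(\sigma I+A_2)y=\sigma y^TX_\nu y-\nu/2.
\]
At $\nu=1$, this is negative because $X_1=P_*$. At $\nu=0$, it equals $\sigma\int_0^\infty|(I-yy^T)e^{A_2t}y|^2\,\mathrm dt>0$. It therefore vanishes for some $\nu\in(0,1)$, and $P_\perp=X_\nu$ satisfies (\ref{eq:perp}).

{\em Step 3: the transfer.}
Choose a smooth function $\lambda(t)>0$ that equals $\sigma$ for $t\le0$ and $\Lambda$ for $t\ge1$. Let $(\xi_2,z)$ be the trajectory (\ref{eq:flat}) with $\phi(t)=\exp(-\int_0^t\lambda)$. The first entry of $\xi_2$ is $\dot\phi<0$, so $\xi_2$ is never parallel to $\beta_2$. On $[0,1]$, define
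\begin{align*}
\hat P&=\Big(I-\frac{\xi_2\xi_2^T}{|\xi_2|^2}\Big)+(I-\beta_2\beta_2^T),\\
P&=ke^{k(1-t)}\hat P,\qquad
\theta=-\frac{(\dot z+z/c)\,\xi_2}{|\xi_2|^2}.
\end{align*}
The matrix $\hat P$ is a sum of two orthogonal projections whose kernels are distinct lines. Hence $\hat P>0$. Also, $\beta_2^T\hat P\xi_2=0$. Thus (\ref{eq:law}) gives $v=\dot z$ along the chosen trajectory, which is therefore a free motion for every $k>0$. Now $\theta$ does not depend on $k$, while
\[
S=ke^{k(1-t)}\big(k\hat P-\dot{\hat P}-\hat PA_2-A_2^T\hat P\big).
\]
Fix $k$ so large that (\ref{eq:adm}) holds and $P(1)\ge P_1$.

On $[-t_0,0]$, take $\theta=0$ and $P=P_0+\alpha(t+t_0)P_\perp$, where $\alpha>0$ satisfies $\alpha P_\perp<\rho_0I$. By (\ref{eq:perp}), this is admissible. On this interval $\xi_2$ is parallel to $y$, so the added term does not change the control along the trajectory. Choose $t_0$ so large that $P_0+\alpha t_0P_\perp\ge ke^k\hat P(0)$. On $[1,2]$, use the constant pair $(K_1,H_1)$.

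Lemma~\ref{lem:join} joins these three pieces into a segment $\mathcal S_1$. It takes $\bar p$ to an eigenvector for $-\Lambda$, which we call $\bar y$.

{\em Step 4: the return.}
The closed-loop matrix maps $\Xi=(0,c)$ to $-(\beta_2,1)$, so $\Xi$ is not an eigenvector. By Remark~\ref{rem:L} and Lemma~\ref{lem:steer}(b), some cycle takes $\bar y$ to a nonzero multiple of $\bar p$. Since $H_1\ge H_0$, Lemma~\ref{lem:join} turns this cycle into $\mathcal S_2$.
\end{proof}

For the upper bound, we use the coordinates $(\eta,z)$ with $\eta=\xi-\beta z$. In these coordinates, $B_2=(0,1)$, $B_1=(W,1)$ and
\begin{equation}\label{eq:eta}
\dot\eta=A_0(\eta+\beta z-gw).
\end{equation}
For an NI closed loop, (\ref{eq:diss}) is a nonnegative quadratic in $w$ with leading coefficient one. Its discriminant is nonpositive, so every free motion satisfies
\begin{equation}\label{eq:disc}
(\dot z-B_1^THx)^2\le-4\dot V.
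\end{equation}

\begin{lemma}\label{lem:cone}
Suppose either $d=0$, or $n=2$ and $d=1$. There are constants $k_1,c_1>0$, depending only on the plant, with the following property. Let a periodic gain make the closed loop NI with DC gain $c\le c_1$. Put $\kappa=c$ if $d=0$, and $\kappa=1$ if $d=1$. Then, for any $\eta(0)\ne0$, there is a free motion with
\begin{equation}\label{eq:cone}
|z|\le\sqrt c\,|x|_H\le3k_1\kappa|\eta|\quad\text{for all }t\ge0.
\end{equation}
If $d=1$ and $\xi$ is scaled so that $\beta=1$, we may take $k_1=1$ and $c_1=1/(450\gamma)$.
\end{lemma}

\begin{proof}
{\em Step 1: a bound on the storage matrix.}
By Lemma~\ref{lem:basic}, $H^{-1}C_1^T$ is a periodic solution with $w=1$ and $z=c$. Since $A_0$ is Hurwitz, (\ref{eq:eta}) shows that its $\eta$ component is the constant $\eta_c=g-c\beta$. Hence
\[
H^{-1}=\begin{bmatrix}Y&\eta_c\\ \eta_c^T&c\end{bmatrix},\qquad Y(t)>\eta_c\eta_c^T/c.
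\]
Multiply $\dot H+HF+F^TH\le0$ on both sides by $H^{-1}$ and take the leading block. This gives an inequality in which the gain does not appear:
\[
\dot Y\ge A_0Y+YA_0^T+A_0\beta\eta_c^T+\eta_c\beta^TA_0^T.
\]
Suppose $d=0$ and $c\le1$. Integrate over $[t-s,t]$ and average over $s\in[0,1]$. We obtain
\[
Y(t)\ge\frac1c\int_0^1e^{A_0s}\eta_c\eta_c^Te^{A_0^Ts}\,\mathrm ds-k_0I,
\]
where $k_0$ depends only on the plant. As $c\to0$, the integral tends to a Gramian of the controllable pair $(A_0,g)$. Thus $Y\ge I/(k_1^2c)$ for some $k_1$ and all small $c$. If instead $d=1$ and $\beta=1$, then $g=0$ and $Y>c$.

The squared $H$-distance from $x$ to the line $\mathbb RB_2$ is $\eta^TY^{-1}\eta$. In both cases, it follows that
\begin{equation}\label{eq:dist}
\sqrt c\;\operatorname{dist}_H(x,\mathbb RB_2)\le k_1\kappa|\eta|.
\end{equation}

{\em Step 2: fast decay near the line $\mathbb RB_2$.}
Along a nonzero free motion, put $M=k_1\kappa|\eta|$ and $N=\sqrt c\,|x|_H$. Then $N$ is nonincreasing and $|z|\le N$. By (\ref{eq:eta}), $|\dot M|\le k_2(M+N)$ almost everywhere, where $k_2$ depends only on the plant. If $d=1$, we can take $k_2=\gamma$.

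We measure angles between lines in the inner product $H(t)$. Since $C_1B_1=1$, we have $\sqrt c\,|B_1|_H\ge1$. By (\ref{eq:dist}), the sine of the angle between $B_1$ and $B_2$ is at most $k_1\kappa|W|$. This is zero if $d=1$, and at most $1/2$ for small $c$ if $d=0$. When $M\le N/2$, the sine of the angle between $x$ and $B_2$ is also at most $1/2$. The angle between $x$ and $B_1$ is then at most $60^\circ$, so
\[
|B_1^THx|\ge\tfrac12|B_1|_H|x|_H\ge N/(2c).
\]
Suppose $M\le N/2$ throughout $[t_0,t_0+50c]$, and write $N_0=N(t_0)$. Then $B_1^THx$ has constant sign on this interval. By (\ref{eq:disc}), the integral of $(\dot z-B_1^THx)^2$ is at most $2N_0^2/c$. The Cauchy--Schwarz inequality gives
\[
25N(t_0+50c)\le\Big|\int_{t_0}^{t_0+50c}\!\!B_1^THx\,\mathrm dt\Big|\le2N_0+10N_0.
\]
Hence $N(t_0+50c)\le N_0/2$.

{\em Step 3: a motion that stays away from this line.}
Assume also that $450k_2c\le1$. Choose $z(0)$ to minimize $|x(0)|_H$. Then $N(0)\le M(0)$ by (\ref{eq:dist}). Suppose $M(t_1)<N(t_1)/3$ for some $t_1>0$, and let $t_0$ be the last earlier time at which $M=N/2$. On $[t_0,\min(t_1,t_0+50c)]$, we have
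\[
M\ge N_0/2-75k_2cN_0\ge N_0/3\ge N/3.
\]
Therefore $t_1>t_0+50c$. At time $t_0+50c$, Step 2 now gives $M\ge N_0/3\ge2N/3$. This contradicts the choice of $t_0$. So $N\le3M$ for all $t\ge0$, which is (\ref{eq:cone}).
\end{proof}

\subsection{Main Results}

We give two results, according to the number of shared zeros. Neither requires the zeros to be distinct.

\vspace{6pt}
{\em Case 1:} No zero is shared, or the plant has order two.

\begin{theorem}\label{thm:barrier}
Consider the plant (\ref{eq:plant}) under Assumptions~\ref{A1}--\ref{A3}, and suppose $d=0$ or $n=2$. For every $\gamma'>\gamma$ there is a $c_0>0$ such that any periodic gain which makes the closed loop NI with DC gain $c\le c_0$ gives a degree of stability at most $\gamma'$. On the other hand, for each $c\in(0,1/\gamma]$ a constant gain gives an SSNI closed loop with DC gain $c$ and degree of stability $\gamma$.
\end{theorem}

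\vspace{6pt}
{\em Case 2:} At least two zeros are shared.

\begin{theorem}\label{thm:free}
Consider the plant (\ref{eq:plant}) under Assumptions~\ref{A1}--\ref{A3}, and suppose $d\ge2$. For every $c>0$ and every $\epsilon>0$, there is a periodic gain such that the closed loop is SSNI, has DC gain $c$, and has degree of stability at least $\epsilon$.
\end{theorem}

\vspace{6pt}
The period in Theorem~\ref{thm:free} depends on $c$ and $\epsilon$. Collocated plants have $d=n-1$, so the two cases cover all of them.

\begin{corollary}
Under Assumptions~\ref{A1}--\ref{A3}, let $B_1$ be parallel to $B_2$. Periodic gains give SSNI closed loops with arbitrarily large degree of stability at every positive DC gain if and only if $n\ge3$.
\end{corollary}

\vspace{6pt}
{\em Proof of Theorem \ref{thm:barrier}:}
The law $v=-z/c$ is the minimum phase design of \cite{DP23}. Its closed-loop transfer function is $1/(s+1/c)$, and its eigenvalues are $-1/c$ and the zeros. Together with Remark~\ref{rem:shift}, this proves the last statement.

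For the upper bound, first let $d=0$. By decreasing $\gamma'$, we may assume that $\tilde A=A_0+\gamma'I$ has no imaginary eigenvalue. It has an unstable eigenvalue. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric $X$ with $X\tilde A+\tilde A^TX>0$, and a vector $\eta(0)$ with $\eta(0)^TX\eta(0)>0$. Take the free motion of Lemma~\ref{lem:cone}. It satisfies
\[
|\dot\eta-A_0\eta|\le3k_1c\,|A_0\beta|\,|\eta|.
\]
If $c$ is below a threshold depending only on the plant and $\gamma'$, then $e^{2\gamma't}\eta^TX\eta$ is nondecreasing. So $e^{\gamma't}|\eta(t)|$ is bounded away from zero, and the degree of stability is at most $\gamma'$.

It remains to treat $n=2$, $d=1$. Take $\beta=1$, so that $\dot\eta=-\gamma(\eta+z)$. In the coordinates $(\xi,z)$ we have $\Xi=(0,c)$, and hence $H=\operatorname{diag}(P(t),1/c)$ with $P>0$. Thus $B_1^THx=P(\eta+z)+z/c$. Along the motion of Lemma~\ref{lem:cone}, put
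\[
\psi=z/\eta,\qquad E=(\dot z-B_1^THx)/\eta.
\]
By (\ref{eq:cone}), $|\psi|\le3$. Whenever $\psi>0$,
\[
\dot\psi=\dot z/\eta+\gamma\psi(1+\psi)\ge\psi/c+E.
\]
Writing $\psi^+=\max(\psi,0)$, we obtain
\begin{equation}\label{eq:psi}
\int_0^t\psi^+\le3c+c\int_0^t|E|.
\end{equation}
Since $N=\sqrt c\,|x|_H\le3|\eta|$, (\ref{eq:disc}) gives $E^2\le-(36/c)\dot N/N$. Also, $N$ is at least a constant times $|\eta|$, and $|\eta(t)|\ge e^{-4\gamma t}|\eta(0)|$. The upper long-run average of $E^2$ is therefore at most $144\gamma/c$. By (\ref{eq:psi}) and the Cauchy--Schwarz inequality, that of $\psi^+$ is at most $12\sqrt{\gamma c}$. Since $\dot\eta/\eta=-\gamma(1+\psi)$, the degree of stability is at most
\begin{equation}\label{eq:n2}
\gamma\,(1+12\sqrt{\gamma c})\qquad\text{for }c\le1/(450\gamma).
\end{equation}
This tends to $\gamma$ as $c\to0$.
\hfill$\blacksquare$

\vspace{10pt}
{\em Proof of Theorem \ref{thm:free}:}
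Apply Lemma~\ref{lem:transfer} with $\Lambda>2n\epsilon$.

{\em Step 1: passing to the full plant.}
We apply the gains of the two constant pairs and the two segments to (\ref{eq:normal}), with $\Xi=(g,c)$. Each gives $v=-1$ at $x=\Xi$, so $F\Xi=-B_1$. The coordinate $\chi=\xi_1-g_1z/c$ vanishes at $\Xi$. Along free motions,
\begin{equation}\label{eq:chi}
\dot\chi=A_1\chi+D(t)\bar x,
\end{equation}
where $D(t)$ is bounded on the four pieces. Let $X>0$ solve $XA_1+A_1^TX=-I$, and add $\frac\nu2\chi^TX\chi$ to each storage function. Then $H\Xi=C_1^T$ and, for some constant $k$,
\[
\dot V\le-\tfrac\delta2|\bar x|^2-\tfrac\nu2|\chi|^2+\nu k|\chi||\bar x|.
\]
For one sufficiently small $\nu>0$, all four pieces are therefore admissible for the full plant. We keep their names and use the coordinates $(\chi,\bar x)$.

Let $F_0,F_1$ be the two constant closed-loop matrices, and let $\Psi_1,\Psi_2$ be the transition matrices of $\mathcal S_1,\mathcal S_2$. Since $\sigma<\gamma$, the eigenvalue $-\sigma$ is dominant for $F_0$. It has an eigenvector $p$ with reduced part $\bar p$. The $\xi_2$ component of $\Xi$ is zero and that of $F_0\Xi=-B_1$ is not. By Remark~\ref{rem:L}, Lemma~\ref{lem:steer} applies to the full plant.

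Write $x\to y$ if some cycle takes $x$ to a nonzero multiple of $y$. This is a transitive relation on lines.

{\em Step 2: a continuous family of eigenlines.}
For $r,s\ge0$, the matrix
\[
\Phi(r,s)=e^{F_0r}\Psi_2e^{F_1s}\Psi_1e^{F_0}
\]
is the transition matrix of a cycle of length $\tau_0+r+s$, where $\tau_0$ is fixed. By (\ref{eq:chi}), it is block upper triangular, with leading block $\Omega=e^{A_1(\tau_0+r+s)}$. By Lemma~\ref{lem:transfer},
\[
\Phi(r,s)p=\mu p+(\chi_{r,s},0),\qquad \mu=\mu_0e^{-\sigma r-\Lambda s},
\]
for some vector $\chi_{r,s}$ and a constant $\mu_0\ne0$. Whenever $\mu I-\Omega$ is invertible,
\[
y(r,s)=p+\big((\mu I-\Omega)^{-1}\chi_{r,s},\,0\big)
\]
is an eigenvector of $\Phi(r,s)$ for the eigenvalue $\mu$.

Now $\chi_{r,0}=e^{A_1r}\chi_{0,0}$, and $A_1+\sigma I$ is Hurwitz. So $y(r,0)$ is defined for large $r$ and tends to $p$. By Lemma~\ref{lem:steer}(a), we can fix $r$ such that $p\to y(r,0)$.

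For this $r$, the vector $\det(\mu I-\Omega)\,y(r,s)$ extends to a real analytic function of $s$ that is nonzero at $s=0$. Near each of its zeros $s_0$, we can divide it by the largest possible power of $s-s_0$. It therefore defines a line $\ell(s)$ that depends continuously on $s\ge0$. By continuity, $\Phi(r,s)$ acts on $\ell(s)$ as multiplication by $\mu$ for every $s$. If $d=n-1$, then $\chi$ is absent and simply $\ell(s)=\mathbb Rp$.

{\em Step 3: every line $\ell(s)$ can be reached.}
Let $y$ span $\ell(s)$. By Lemma~\ref{lem:steer}(a), any point near $y$ can be taken to any point near $e^{F_0}y$. The cycle with transition matrix $\Phi(r,s)e^{-F_0}$ maps a neighbourhood of $e^{F_0}y$ onto a neighbourhood of $\mu y$. Hence $\ell(s')\to\ell(s'')$ for all $s',s''$ close enough to $s$. Compactness of $[0,s]$ and transitivity give $p\to\ell(0)\to\ell(s)$ for every $s\ge0$.

{\em Step 4: the degree of stability.}
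Fix $s$ so large that $|\mu|\le e^{-\Lambda T_s/2}$, where $T_s=\tau_0+r+s$. By Lemma~\ref{lem:steer}(b) and Step 3, every state can be taken into $\ell(s)$ by a cycle of a fixed length $\tau_1$. Follow this with $j$ repetitions of the cycle $\Phi(r,s)$. The $H_0$-norm of the state is multiplied by at most $e^{-\Lambda jT_s/2}$. For large $j$, Lemma~\ref{lem:each} gives an SSNI closed loop with DC gain $c$ and degree of stability at least
\[
\frac{\Lambda jT_s-\log n}{2n(\tau_1+jT_s)}.
\]
As $j\to\infty$, this tends to $\Lambda/(2n)>\epsilon$.
\hfill$\blacksquare$

\section{Illustrative Examples}

In this section, we first compare Theorem~\ref{thm:free} with time-invariant control. We then show that the restriction to small DC gain in Theorem~\ref{thm:barrier} is needed.

The augmented cantilever model of \cite{DP23b} is controllable, satisfies Assumption~\ref{A1}, and has $n=3$ and $B_1=-B_2$. Its zeros are $-10$ and $-25$, and the design in \cite{DP23b} gives any degree of stability below $\gamma=10$. Under any constant gain, the closed-loop transfer function is a constant multiple of
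\[
\frac{(s+10)(s+25)}{(s+p_1)(s+p_2)(s+p_3)}.
\]
A nonzero, stable, strictly proper NI function $G$ has $G(0)>0$ and $G'(0)\le0$. If the degree of stability is $\epsilon>0$, then
\[
\frac1{10}+\frac1{25}\le\sum_{i=1}^3\frac1{p_i}\le\frac3\epsilon.
\]
So no constant NI gain exceeds $150/7$. A time-invariant controller with one state adds a pole and a real zero. The zero is negative, because $sG(s)$ is positive real and $G(0)>0$. The same argument then gives the bound $200/7$. In contrast, this plant has $d=2$. By Theorem~\ref{thm:free}, periodic gains give arbitrarily large degrees of stability at every DC gain $c>0$. By Lemma~\ref{lem:robust}, the robust stability condition is still $c\Delta(0)<1$.

Next, consider the collocated second order plant
\[
\dot\xi=-\gamma\xi+\dot z,\qquad\dot z=v+w.
\]
For $c\le1/(450\gamma)$, the bound (\ref{eq:n2}) holds for all periodic NI gains. For $c>1/(4\gamma)$, there is no finite bound. To see this, use (\ref{eq:law}) with constant $P$ and $\theta$. The characteristic polynomial is
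\[
s^2+(\gamma+P+\theta+1/c)s+\gamma/c,
\]
and (\ref{eq:adm}) reads $\theta^2<4\gamma P$. With $P=\gamma$ and $\theta$ slightly above $-2\gamma$, the roots are not real. This constant pair turns any line into any other line within a bounded time.

With $\theta=0$, we can raise $P$ slowly to a value at which one root $-\Lambda$ is as negative as desired. This segment maps some line onto the eigenline of $-\Lambda$. Given any state, we rotate it into that line, raise $P$, wait for a long time, and lower $P$ again using Lemma~\ref{lem:join}. Lemma~\ref{lem:each} then gives any degree of stability below $\Lambda/2$.

\section{Conclusions}

We have examined whether plant zeros limit the degree of stability under periodic NI state feedback. For a controllable SISO plant with a constant SSNI design, one controller state removes the limit. Without a controller state, and for minimum phase plants of relative degree one, the slowest zero is the exact limit at vanishing DC gain when no zero is shared or the order is two. Two shared zeros remove the limit at every DC gain.

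For periodic gains with no controller state, we have not settled plants of order at least three with exactly one shared zero, or nonminimum phase plants. We also have no useful bounds on the period and the gain in Theorem~\ref{thm:free}. Such bounds would be needed to turn its asymptotic decay rate into a statement about transient performance.

\begin{thebibliography}{99}

\bibitem{LP08} A. Lanzon and I. R. Petersen, ``Stability robustness of a feedback interconnection of systems with negative imaginary frequency response,'' \emph{IEEE Trans. Automat. Control}, vol. 53, no. 4, pp. 1042--1046, 2008.

\bibitem{PL10} I. R. Petersen and A. Lanzon, ``Feedback control of negative-imaginary systems,'' \emph{IEEE Control Systems Magazine}, vol. 30, no. 5, pp. 54--72, 2010.

\bibitem{MKPL15} M. Mabrok, A. G. Kallapur, I. R. Petersen, and A. Lanzon, ``A generalized negative imaginary lemma and Riccati-based static state-feedback negative imaginary synthesis,'' \emph{Systems \& Control Letters}, vol. 77, pp. 63--68, 2015.

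\bibitem{DPL20} J. Dannatt, I. R. Petersen, and A. Lanzon, ``Strictly negative imaginary state feedback control with a prescribed degree of stability,'' \emph{Automatica}, vol. 119, 109079, 2020.

\bibitem{DP23} J. Dannatt and I. R. Petersen, ``On the achievable degree of stability in strictly negative imaginary state feedback control,'' arXiv preprint, March 2023.

\bibitem{DP23b} J. Dannatt and I. R. Petersen, ``Strictly negative imaginary state feedback control for relative degree two systems,'' arXiv:2304.01687, 2023.

\bibitem{SPV21} K. Shi, I. R. Petersen, and I. G. Vladimirov, ``Negative imaginary state feedback equivalence for systems of relative degree one and relative degree two,'' arXiv:2103.05249, 2021.

\bibitem{KPT85} P. P. Khargonekar, K. Poolla, and A. Tannenbaum, ``Robust control of linear time-invariant plants using periodic compensation,'' \emph{IEEE Trans. Automat. Control}, vol. 30, no. 11, 1985.

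\bibitem{LMR87} S. Lee, S. M. Meerkov, and T. Runolfsson, ``Vibrational feedback control: Zeros placement capabilities,'' \emph{IEEE Trans. Automat. Control}, vol. 32, no. 7, 1987.

\bibitem{Kab87} P. T. Kabamba, ``Control of linear systems using generalized sampled-data hold functions,'' \emph{IEEE Trans. Automat. Control}, vol. 32, no. 9, 1987.

\bibitem{KBL21} S. Kurawa, P. Bhowmick, and A. Lanzon, ``Negative imaginary theory for a class of linear time-varying systems,'' \emph{IEEE Control Systems Letters}, vol. 5, no. 3, pp. 1001--1006, 2021.

\bibitem{CK00} F. Colonius and W. Kliemann, \emph{The Dynamics of Control}. Birkh\"auser, 2000.

\bibitem{LSPP11} A. Lanzon, Z. Song, S. Patra, and I. R. Petersen, ``A strongly strict negative-imaginary lemma for non-minimal linear systems,'' \emph{Communications in Information and Systems}, vol. 11, no. 2, 2011.

\bibitem{GMP17} A. G. Ghallab, M. A. Mabrok, and I. R. Petersen, ``Lyapunov-based stability of feedback interconnections of negative imaginary systems,'' \emph{IFAC-PapersOnLine}, vol. 50, no. 1, 2017.

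\bibitem{XPL10} J. Xiong, I. R. Petersen, and A. Lanzon, ``A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems,'' \emph{IEEE Trans. Automat. Control}, vol. 55, no. 10, 2010.

\bibitem{FN13} A. Ferrante and L. Ntogramatzidis, ``Some new results in the theory of negative imaginary systems with symmetric transfer matrix function,'' \emph{Automatica}, vol. 49, no. 7, 2013.

\bibitem{IS96} P. A. Ioannou and J. Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996, Section 3.5.

\end{thebibliography}

\end{document}
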